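# High-order majorants meet semialgebraic geometry: The sharp exponent of a smooth-plus-concave splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of a concave function and a function with a $\nu$-Hölder continuous gradient admits a high-order majorant of power $p=1+\nu$. This paper asks whether every semialgebraic function with such a majorant arises in this way. For $p\in(1,2)$, a splitting always exists, but it costs an amount of smoothness that depends on the dimension. We prove that every semialgebraic function on $\mathbb R^n$ with a majorant of power $1+\nu$ is the sum of a concave function and a convex function whose gradient is locally Hölder continuous with exponent
$$\mu_n(\nu)=\tanh\Big(\frac{\operatorname{artanh}\nu}{n}\Big).$$
Explicit continuously differentiable examples show that this exponent is optimal for all $n$ and $\nu$. As consequences, the high-order descent lemma implies a Bregman descent lemma for semialgebraic functions, and every semialgebraic lower-$\mathcal C^1$ function is locally the sum of a convex function and a function with a Hölder continuous gradient.

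## 1 Introduction

Majorization-minimization methods for the composite problem
$$\min_{x\in\mathbb R^n}\ f(x)+g(x)$$
replace $f$ at each iteration by a simple upper model. Kabgani and Ahookhosh [10] recently based a forward-backward method on the *high-order majorant*
$$f(y)\le f(x)+\langle\zeta,y-x\rangle+\frac{L_p}{p}\|y-x\|^p,\qquad \forall x,y\in\mathbb R^n,\ \forall\zeta\in\partial f(x),\tag{1.1}$$
where $p>1$ and $\partial f$ is the limiting subdifferential. They identified the continuous functions satisfying (1.1) with the $p$-paraconcave functions, in the sense of Rolewicz [18] and Jourani [9]. Higher-order Taylor models are treated in [11].

There is an easy way to obtain (1.1). Suppose that
$$f=h+\text{a concave function},\tag{1.2}$$
where $\nabla h$ is $(p-1)$-Hölder continuous. Then (1.1) follows by linearizing the concave part and applying the Hölderian descent lemma to $h$. The explicit examples in [10] have the form (1.2), and the Hessian test given there works by producing such a splitting. It is therefore natural to ask how much the majorant adds to the two classical assumptions of concavity and Hölder smoothness.

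For $p\ge2$ it adds nothing. If $p=2$, then $f-\frac{L_2}{2}\|\cdot\|^2$ is concave, as in Rockafellar's decomposition of lower-$\mathcal C^2$ functions [16]. If $p>2$, then $f$ itself is concave [10].

For $p\in(1,2)$, several parts of the quadratic theory survive. These include representations as infima of smooth functions [7, 8], extension theorems [1, 8], and the smoothness of functions that are both paraconvex and paraconcave [12]. The splitting does not survive: Cannarsa and Sinestrari [6, Section 2.1] give a paraconcave function of one variable that has no splitting (1.2), even with $h\in\mathcal C^1$. Such an example cannot be semialgebraic, whereas most models in optimization are. This leads to the following question, which to our knowledge has not been considered.

*Does a semialgebraic function with a high-order majorant admit a splitting (1.2), and how smooth can $h$ be?*

### 1.1 Contribution

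Let $p=1+\nu$ with $\nu\in(0,1)$, and define $\mu_n=\mu_n(\nu)$ by
$$\Big(\frac{1+\mu_n}{1-\mu_n}\Big)^n=\frac{1+\nu}{1-\nu}.\tag{1.3}$$

**(i) A splitting theorem.** Every semialgebraic function satisfying (1.1) has a splitting (1.2) in which $h$ is convex and $\nabla h$ is locally $\mu_n$-Hölder continuous (Theorem 8). No differentiability of $f$ is required.

**(ii) Optimality of the exponent.** For every $\mu>\mu_n$, there is a compactly supported semialgebraic $\mathcal C^1$ function that satisfies (1.1) and has no splitting with exponent $\mu$ near the origin (Theorem 11). Since $\mu_n<\nu$ for $n\ge2$, the class introduced in [10] is strictly larger than the class (1.2) of the same power, already for semialgebraic functions of two variables. For example, $p=3/2$ gives $\mu_1=1/2$, $\mu_2=2-\sqrt3$, and $\mu_n\sim(\log3)/(2n)$.

**(iii) Relative smoothness and lower-$\mathcal C^1$ functions.** A differentiable semialgebraic function satisfying (1.1) is smooth relative to a convex kernel, so it satisfies the Bregman descent lemma of [3] (Corollary 9). We also obtain a counterpart of Rockafellar's decomposition for semialgebraic lower-$\mathcal C^1$ functions (Corollary 10).

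### 1.2 Organization

Section 2 collects notation and known facts. Section 3 introduces charts adapted to semialgebraic functions and constructs convex kernels whose Hessians blow up along their singular sets. Section 4 compares the Hessian of $f$ with these kernels and proves the splitting theorem. Section 5 shows that the exponent is optimal, and Section 6 concludes. Two elementary estimates are proved in Appendix A.

## 2 Preliminaries and notation

We write $\mathbf B(x;r)$ for the open Euclidean ball, $\partial_v$ for differentiation in the direction $v$, and $\mathcal H^{n-1}$ for the Hausdorff measure. The class $\mathcal C^{1,\mu}_{\rm loc}$ consists of the functions with a locally $\mu$-Hölder continuous gradient. The inner product is extended bilinearly to $\mathbb C^n$. For a real symmetric matrix $B$, we set $|B|:=(B^2)^{1/2}$.

The notation $A\lesssim B$ means $A\le CB$, where $C$ depends on the fixed functions and parameters but not on the points or directions under consideration. We write $A\approx B$ if $A\lesssim B\lesssim A$. Derivatives of semialgebraic functions are set to zero where they do not exist, so that they are again semialgebraic.

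**Definition 1 (High-order majorant [10]).** A continuous function $f:\mathbb R^n\to\mathbb R$ belongs to $\mathcal M^p_{L_p}(\mathbb R^n)$ if it satisfies (1.1).

Choosing $y=x-\zeta/\|\zeta\|$ in (1.1) shows that $\partial f$ is locally bounded, so $f$ is locally Lipschitz [17, Theorem 9.13]. Adding (1.1) to the same inequality with $x$ and $y$ exchanged gives
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\lesssim\|y-x\|^{1+\nu}\tag{2.1}$$
whenever $f$ is $\mathcal C^1$ near $x$ and near $y$.

**Definition 2 (Graph functions and charts).** A *graph function of level $k$* is a function on $\mathbb R^n$ that, in some orthonormal coordinates, has the form
$$\rho(x)=x_k-\xi(x_1,\dots,x_{k-1}),$$
where $\xi$ is Lipschitz and semialgebraic on $\mathbb R^{k-1}$. A *chart* is a map $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$ in which each $\rho_k$ is a graph function of level $k$, all in the same coordinates.

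A chart is a semialgebraic, bi-Lipschitz, measure-preserving bijection of $\mathbb R^n$. We denote its inverse by $\Phi$.

**Fact 3 (Semialgebraic functions and sets).** Let $\psi:\mathbb R^n\to\mathbb R$ be semialgebraic.

**(a)** There is a nonzero polynomial $\Delta_\psi$ such that $\psi$ is analytic on $\{\Delta_\psi\ne0\}$. There is also a polynomial $P_\psi(x,w)$, of positive degree and with nonzero discriminant in $w$, such that $P_\psi(x,\psi(x))\equiv0$.

**(b)** If $\psi$ is bounded, then its total variation on lines is uniformly bounded.

**(c)** Every nowhere dense semialgebraic subset of $\mathbb R^n$ is covered by the zero sets of finitely many graph functions of level $n$.

Assertions (a) and (b) are standard [5]; the second holds because the number of monotonicity intervals on a line is uniformly bounded. Assertion (c) follows from the decomposition into Lipschitz cells [13, 14, 15] and McShane's extension formula, which preserves semialgebraicity.

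Let $\xi:\mathbb R^n\to\mathbb R$ be Lipschitz and semialgebraic. By Fact 3(b), $\nabla\xi$ has locally bounded variation. Its distributional derivative can be written as $D^2\xi=B\lambda$, where $B$ is a symmetric matrix field of operator norm one and $\lambda$ is a measure satisfying
$$\lambda(\mathbf B(x;r))\lesssim r^{n-1}.\tag{2.2}$$
For $v\in\mathbb R^n$ and a graph function $\rho$, we define the nonnegative measures
$$m^\xi_v:=\langle|B|v,v\rangle\,\lambda,\qquad \sigma^\rho_v:=(\partial_v\rho)^2\,\mathcal H^{n-1}|_{\{\rho=0\}}.$$
Clearly $|\partial_v^2\xi|\le m^\xi_v$. By the trace theorem [2, Theorem 3.77], the restriction of $D^2\xi$ to $\{\rho=0\}$ is $(J\otimes\mathbf n)\,\mathcal H^{n-1}$, where $\mathbf n$ is the unit normal and $J$ is the bounded jump of $\nabla\xi$. Symmetry forces $J$ to be parallel to $\mathbf n$, and hence
$$m^\xi_v|_{\{\rho=0\}}\lesssim\sigma^\rho_v.\tag{2.3}$$

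Finally, we use two elementary principles.

- **(S)** If $F$ is holomorphic on a polydisc centered at $y$ and $|F|\le C|F(y)|$, then $|F-F(y)|\le\frac12|F(y)|$ on the polydisc shrunk by the factor $2C+2$. This is the Schwarz lemma.
- **(C)** If a positive continuous function on a connected set is everywhere within a factor $C$ of one of $N$ given numbers, then any two of its values are within a factor $C^{2N}$ of each other.

## 3 Convex kernels for semialgebraic singularities

The results of this section do not involve the majorant.

### 3.1 Adapted charts

We first choose coordinates in which the singularities of given functions are no closer than the coordinate hyperplanes. The construction follows ideas from the preparation theorems of Parusiński [14] and Valette [20] and from the complex cells of Binyamini and Novikov [4]. We need Lipschitz coordinates and holomorphic extensions at the same time, so we give a direct proof.

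For $y\in\mathbb R^n$, let $\mathbf P(y;c):=\{z\in\mathbb C^n : |z_i-y_i|<c|y_i|\ \text{for all } i\}$.

**Definition 4 (Adapted chart).** Let $\mathcal F$ be a finite family of semialgebraic functions. A chart $\boldsymbol\rho$ is *adapted to $\mathcal F$ at $x$*, with constants $c,C>0$, if $y:=\boldsymbol\rho(x)$ has no zero coordinate and the maps $\Phi$ and $\psi\circ\Phi$, $\psi\in\mathcal F$, extend holomorphically from $\mathbf P(y;c)\cap\mathbb R^n$ to $\mathbf P(y;c)$, where they satisfy
$$\|D\Phi\|\le C,\qquad |\psi\circ\Phi-\psi(x)|\le\tfrac12|\psi(x)|.$$

In this situation, $\det D\Phi=\pm1$ on the polydisc. Thus $(D\Phi)^{-1}$ is bounded too, and each $\psi\in\mathcal F$ is analytic on the image of the real points. Identities valid at the real points extend to the polydisc, and we use this without comment.

**Lemma 5 (Existence of adapted charts).** For every finite family $\mathcal F$ of semialgebraic functions on $\mathbb R^n$, there are constants $c,C$ and finitely many charts such that, at almost every $x$, one of these charts is adapted to $\mathcal F$.

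*Proof.* We argue by induction on $n$, the case $n=0$ being trivial. Let $\mathcal P$ be a finite set of polynomials that is closed under partial differentiation and contains $x_1$ and, for each $\psi\in\mathcal F$, the polynomial $\Delta_\psi$ and the coefficients and discriminant of $P_\psi$. Let $\Sigma$ be the union of the real zero sets of the nonzero members of $\mathcal P$. Cover $\Sigma$ by finitely many graphs, using Fact 3(c).

Let $x$ lie on none of these graphs, and let $\{x_n=\xi(x')\}$ be the nearest one, written in its own coordinates $x=(x',x_n)$. Then $t:=x_n-\xi(x')$ satisfies $0<|t|\lesssim\operatorname{dist}(x,\Sigma)$. For a nonzero $\Delta\in\mathcal P$, write
$$\Delta(x',\xi(x')+s)=\sum_k a_k(x')s^k.$$
Lemma A.1 and Taylor's formula at $x$ yield
$$|a_k(x')|\,|t|^k\lesssim|\Delta(x)|.\tag{3.1}$$

For each graph, apply the induction hypothesis to the family consisting of $\xi$, its first partial derivatives, and all the $a_k$. For almost every $x'$, we obtain an adapted chart $\boldsymbol\rho'$ with inverse $\Phi'$. Set
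$$\boldsymbol\rho(x):=(\boldsymbol\rho'(x'),\,x_n-\xi(x')),\qquad\text{so that}\qquad\Phi(z)=\big(\Phi'(z'),\,\xi\circ\Phi'(z')+z_n\big).$$
The map $\Phi$ is holomorphic on $\mathbf P(y;c)$, and $D\Phi$ is bounded by the chain rule. Since $\Delta\circ\Phi=\sum_k(a_k\circ\Phi')z_n^k$, (3.1) gives $|\Delta\circ\Phi|\lesssim|\Delta(x)|$. By (S), after decreasing $c$,
$$|\Delta\circ\Phi-\Delta(x)|\le\tfrac12|\Delta(x)|,\qquad\forall\Delta\in\mathcal P.\tag{3.2}$$

Now fix $\psi\in\mathcal F$ and write $P_\psi=\sum_kp_k(x)w^k$. By (3.2), the leading coefficient and the discriminant of $P_\psi(\Phi(z),\cdot)$ do not vanish on the polydisc. The roots are therefore holomorphic functions that are pairwise distinct at every point. Moreover, $\psi\circ\Phi$ is continuous at the real points, so it coincides there with one root $w$.

If $p_0\not\equiv0$, then $w$ has no zeros, by (3.2). If $p_0\equiv0$, then the zero function is one of the roots. In both cases, either $w\equiv0$ and we are done, or $w$ has no zeros.

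In the latter case, the two largest terms of the vanishing sum $\sum_kp_k(\Phi(z))w(z)^k$ have comparable moduli. By (3.2), $|w(z)|$ is comparable to one of the numbers $|p_k(x)/p_l(x)|^{1/(l-k)}$, where $k\neq l$ and $p_k,p_l\not\equiv0$. Principle (C) gives $|w|\lesssim|\psi(x)|$, and (S) completes the proof. ∎

### 3.2 Construction of the kernel

If $\rho$ is affine, then $|\rho|^{1+\mu}$ is a convex $\mathcal C^{1,\mu}$ function whose Hessian is proportional to $|\rho|^{\mu-1}\nabla\rho\nabla\rho^\top$. For a general graph function, $|\rho|^{1+\mu}$ need be neither convex nor differentiable. The next theorem provides a substitute.

**Theorem 6 (Convex kernel of a graph function).** Let $\mu\in(0,1)$ and let $\rho$ be a graph function. There is a convex function $h\in\mathcal C^{1,\mu}_{\rm loc}(\mathbb R^n)$ such that, in the sense of distributions,
$$\partial_v^2h\ge|\rho|^{\mu-1}(\partial_v\rho)^2,\qquad\forall v\in\mathbb R^n.$$

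*Proof.* Let $\kappa(x):=\|x\|^{\mu-n}(1+\|x\|)^{-2}$. Call a family $(q_v)_{v\in\mathbb R^n}$ of nonnegative functions *dominated* if there are a Lipschitz semialgebraic function $\ell$ and a constant $C$ such that, for every $v$,
$$q_v\le\kappa*\partial_v^2\ell+C\|v\|^2\quad\text{a.e.}$$
The right-hand side is locally integrable by (2.2). It equals $\partial_v^2h$ for $h:=\kappa*\ell+\frac C2\|\cdot\|^2$. This function is convex because $q_v\ge0$, and it belongs to $\mathcal C^{1,\mu}_{\rm loc}$ by Lemma A.2(a). Sums and positive multiples of dominated families are dominated.

Define
$$W^\rho_v:=\kappa*(\sigma_v^\rho+m_v^\rho)+\|v\|^2.$$
We show that $W_v^\rho$ bounds the weight in the statement and then that it is dominated.

*Step 1: for every graph function $\rho$,*
$$|\rho|^{\mu-1}(\partial_v\rho)^2\lesssim W^\rho_v\quad\text{a.e.}\tag{3.3}$$
Let $x$ be a Lebesgue point of $u:=\partial_v\rho$ with $r:=|\rho(x)|>0$. We may assume $r\le1$, since otherwise (3.3) is trivial. Write $W:=W_v^\rho(x)$. For $\delta\lesssim1$, the form of $\kappa$ gives
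$$(\sigma_v^\rho+m_v^\rho)(\mathbf B(x;\delta))\lesssim\delta^{n-\mu}W.\tag{3.4}$$

Let $Q_\delta$ be the cube of side $\delta$ centered at $x$ and parallel to the coordinate axes of $\rho$, and let $u_\delta$ be the mean of $u$ over $Q_\delta$. If $k$ is the level of $\rho$, then $u$ does not depend on $x_k$. Projecting $Q_r$ onto $\{\rho=0\}$ along the $k$th axis therefore gives
$$u_r^2\lesssim r^{1-n}\sigma_v^\rho(\mathbf B(x;Cr))\lesssim r^{1-\mu}W.$$

Writing $D^2\rho=B\lambda$, we have $Du=Bv\,\lambda$ and $\|Bv\|^2\le\langle|B|v,v\rangle$. The Poincaré and Cauchy–Schwarz inequalities, with (2.2) and (3.4), imply
$$|u_\delta-u_{\delta/2}|\lesssim\delta^{1-n}|Du|(Q_\delta)\le\delta^{1-n}\big(\lambda(Q_\delta)\,m_v^\rho(Q_\delta)\big)^{1/2}\lesssim(\delta^{1-\mu}W)^{1/2}.$$
Summing over $\delta=r,r/2,r/4,\dots$ yields $u(x)^2\lesssim r^{1-\mu}W$, which is (3.3).

*Step 2: if a Lipschitz semialgebraic function $\xi$ depends only on $x_1,\dots,x_k$, then*
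$$\kappa*m_v^\xi\lesssim\sum_\rho W_v^\rho\quad\text{a.e.},\tag{3.5}$$
*where $\rho$ ranges over finitely many graph functions of level at most $k$.*

By Fact 3(a),(c) in $\mathbb R^k$, the function $\xi$ is smooth outside finitely many graphs of level $k$. The part of $m_v^\xi$ carried by these graphs is controlled by (2.3). It remains to treat the density $\langle|\nabla^2\xi|v,v\rangle$.

Apply Lemma 5 in $\mathbb R^k$ to $\xi$ and its first partial derivatives, and complete each chart by $x_{k+1},\dots,x_n$. For one such chart, put
$$e_i:=(\partial_i\Phi)\circ\boldsymbol\rho,\qquad a_i:=\|\nabla^2\xi\,e_i\|=\|\partial_i(\nabla\xi\circ\Phi)\|\circ\boldsymbol\rho .$$
Then $a_i=0$ for $i>k$, and Fact 3(b) gives
$$\int_{\mathbb R}a_i(\Phi(y))\,dy_i\lesssim1.\tag{3.6}$$
Since $v=\sum_i(\partial_v\rho_i)e_i$ and $|\nabla^2\xi|$ is positive semidefinite,
$$\langle|\nabla^2\xi|v,v\rangle\le n\sum_i(\partial_v\rho_i)^2\langle|\nabla^2\xi|e_i,e_i\rangle\lesssim\sum_{i\le k}a_i(\partial_v\rho_i)^2.$$
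Let $U:=\{a_i\le C/|\rho_i|\text{ for all }i\le k\}$. For large $C$, Cauchy's estimates show that the sets $U$ of the different charts cover $\mathbb R^n$ up to a null set. Hence it suffices to prove that, for $i\le k$ and $r:=|\rho_i(x)|>0$,
$$\int_U\kappa(x-z)\,a_i(z)\,(\partial_v\rho_i(z))^2\,dz\lesssim W_v^{\rho_i}(x).\tag{3.7}$$

Let $\Lambda\ge1$ be a Lipschitz constant of $\rho_i$. If $z\in U$ and $\|z-x\|\le r/(2\Lambda)$, then $|\rho_i(z)|\ge r/2$, and (3.3) gives $a_i(\partial_v\rho_i)^2\lesssim r^{-\mu}W_v^{\rho_i}$ at almost every such $z$. By Lemma A.2(b), this region contributes $\lesssim W_v^{\rho_i}(x)$.

If $\|z-x\|>r/(2\Lambda)$, write $z=\Phi(y)$ and let $z^\circ$ be the point obtained by replacing $y_i$ by $0$. Then $\|z-z^\circ\|\lesssim|\rho_i(z)|\lesssim\|z-x\|$, so $\kappa(x-z)\lesssim\kappa(x-z^\circ)$. The points $z$ and $z^\circ$ share their first $i-1$ coordinates, so $\partial_v\rho_i(z)=\partial_v\rho_i(z^\circ)$. Integrate first in $y_i$, using (3.6). Since $\Phi$ is a bi-Lipschitz map from $\{y_i=0\}$ onto $\{\rho_i=0\}$, this region contributes $\lesssim\kappa*\sigma_v^{\rho_i}(x)$. This proves (3.7), and hence (3.5).

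*Step 3: the family $W^\rho_v$ is dominated.* With $j_\varepsilon(t):=(t^2+\varepsilon^2)^{1/2}$, we have
$$\partial_v^2(j_\varepsilon\circ\rho)\ge j_\varepsilon''(\rho)(\partial_v\rho)^2-m_v^\rho.$$
Letting $\varepsilon\downarrow0$ and using Fubini's theorem, we obtain $\sigma_v^\rho\le C(\partial_v^2|\rho|+m_v^\rho)$. Consequently,
$$W_v^\rho\le\kappa*\partial_v^2(C|\rho|)+(C+1)\,\kappa*m_v^\rho+\|v\|^2.$$
Thus $W_v^\rho$ is dominated whenever $\kappa*m_v^\rho$ is. At level $1$, we have $m_v^\rho=0$. If $\rho=x_{k+1}-\xi$ has level $k+1$, then $m_v^\rho=m_v^\xi$, and (3.5) reduces the claim to levels at most $k$. Induction on the level and (3.3) finish the proof. ∎

## 4 Splitting of functions with a high-order majorant

Throughout this section, $\mu:=\mu_n(\nu)$ and $\theta:=\frac{1+\mu}{1-\mu}$. Relation (1.3) can then be written as
$$(1-\nu)(1+\mu)\theta^{n-1}=(1+\nu)(1-\mu).\tag{4.1}$$

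### 4.1 An anisotropic Hessian estimate

An adapted chart attaches $n$ length scales to a point. Two scales $d_j\le d_i$ interact harmlessly once $d_j\le d_i^\theta$. The worst case is therefore a chain of $n$ scales, each about the $\theta$th power of the previous one. This is the origin of (1.3).

**Proposition 7 (Hessian estimate).** Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic, and let (2.1) hold on $\mathbf B(0;R+1)$. There are finitely many graph functions $\rho$ such that, for almost every $x\in\mathbf B(0;R)$ and every $v$,
$$\langle\nabla^2f(x)v,v\rangle\lesssim\|v\|^2+\sum_\rho|\rho(x)|^{\mu-1}(\partial_v\rho(x))^2.\tag{4.2}$$

*Proof.* We apply Lemma 5 twice. The first family consists of $f$ and its first partial derivatives. For each resulting chart $\tilde{\boldsymbol\rho}$, define the semialgebraic matrix function
$$\tilde b:=(D\tilde{\boldsymbol\rho})^{-\top}\,\nabla^2f\,(D\tilde{\boldsymbol\rho})^{-1},$$
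set to zero where it is undefined. The second family consists of the first family and all entries of all the maps $\tilde{\boldsymbol\rho}$, $D\tilde{\boldsymbol\rho}$ and $\tilde b$. Fix $x\in\mathbf B(0;R)$ at which each application provides an adapted chart.

Let $\boldsymbol\rho$ be either of these two charts. Put $y:=\boldsymbol\rho(x)$ and $d_i:=\min\{|y_i|,1\}$, and relabel the components so that $d_1\ge\dots\ge d_n$. We work on the polydisc $\Pi:=\{|z_i-y_i|<cd_i\text{ for all }i\}$. The constant $c$ is at most half of the one in Lemma 5, and is so small that $\Phi$ maps the real points of $\Pi$ into $\mathbf B(0;R+1)$.

The map $G:=\nabla f\circ\Phi$ is bounded, and the matrix $b:=D\Phi^\top DG$ is symmetric. Cauchy's estimates and symmetry give, on $\Pi$,
$$\|\partial_iG\|\lesssim\frac1{d_i},\qquad|b_{ij}|+\|\partial_i\partial_j\Phi\|\lesssim\frac1{\max\{d_i,d_j\}}.\tag{4.3}$$
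Set $S:=\operatorname{diag}(d_i^{(1-\mu)/2})$ and $\hat b:=SbS$. By (4.3),
$$|\hat b_{ij}|\lesssim\big(d_j/d_i^\theta\big)^{(1-\mu)/2},\qquad i<j.\tag{4.4}$$
Since $\nabla^2f(x)=D\boldsymbol\rho(x)^\top b(y)D\boldsymbol\rho(x)$, inequality (4.2) follows once we show that *one of the two charts* satisfies
$$\lambda_{\max}(\hat b(y))\lesssim1.\tag{4.5}$$

*Step 1: testing (2.1) along a curve.* Let $\zeta\in\mathbb R^n$ be a unit vector supported on indices $i$ with $d\le d_i\le D\le1$, and suppose that $A:=\langle\hat b(y)\zeta,\zeta\rangle\ge1$. Put $u:=S\zeta$ and $\tau:=cd^{(1+\mu)/2}$. Then $\|u\|\le D^{(1-\mu)/2}$, and $y+su\in\Pi$ for complex $|s|<\tau$. For $|s|,|s'|<\tau$, define
$$\gamma(s):=\Phi(y+su),\qquad q(s):=G(y+su),\qquad F(s,s'):=\langle q'(s),\gamma'(s')\rangle.$$
Note that $F(s,s)=\langle\hat b(y+su)\zeta,\zeta\rangle$, and in particular $F(0,0)=A$. By (4.3), $\|\gamma''\|\lesssim d^{-\mu}$, so
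$$|F(s,s')|\lesssim|F(s,s)|+d^{(1-\mu)/2}\|q'(s)\|.\tag{4.6}$$

We claim that $A\lesssim1$ if, for some $K\ge1$,
$$|F|\lesssim AK\qquad\text{and}\qquad d^{1+\mu}/K\ge D^{(1+\mu)\theta^{n-1}}.\tag{4.7}$$
Take $t:=\varepsilon\tau/\sqrt K$. The linear terms of $F$ have mean zero on $[-t,t]^2$. By Cauchy's estimates, the mean of $F$ on this square is $A+O(AKt^2/\tau^2)$, which is at least $A/2$ for a small constant $\varepsilon$. Therefore, by (2.1),
$$2At^2\le\langle q(t)-q(-t),\gamma(t)-\gamma(-t)\rangle\lesssim(t\|u\|)^{1+\nu}.$$
By (4.7), $t\gtrsim D^{(1+\mu)\theta^{n-1}/2}$. Together with (4.1), this gives $A\lesssim t^{\nu-1}\|u\|^{1+\nu}\lesssim1$, as claimed.

*Step 2: noncritical charts.* Call the chart *critical* if
$$d_{i+1}\ge d_i^\theta\ \text{ for all }i<n,\qquad\text{and}\qquad d_n<d_1^{(1-\mu)\theta^{n-1}}.$$
Suppose that it is not critical. Divide the indices into blocks by cutting between $i$ and $i+1$ whenever $d_{i+1}<d_i^\theta$. By (4.4), the entries of $\hat b$ that join different blocks are bounded.

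Let $d$ and $D$ be the smallest and largest $d_i$ in one block. We have $d\ge D^{(1-\mu)\theta^{n-1}}$. If there is only one block, this holds because the chart is not critical. Otherwise, it follows from $d\ge D^{\theta^{n-2}}$ and $(1-\mu)\theta\ge1$.

For $\zeta$ supported in the block, (4.3) and (4.6) give $|F|\lesssim d^{-\mu}$. Since $(1+2\mu)(1-\mu)\le1+\mu$, condition (4.7) holds with $K=d^{-\mu}$. Hence every diagonal block of $\hat b(y)$ is bounded from above, and (4.5) follows.

*Step 3: comparison of two critical charts.* We may now assume that both charts are critical. Tildes refer to the first chart, and unmarked symbols to the second. Criticality implies
$$d_1^{\theta^{j-1}}\le d_j\le d_n^{\theta^{j-n}}\le d_1^{(1-\mu)\theta^{j-1}},\tag{4.8}$$
and likewise for the $\tilde d_j$.

We have $d_1\approx\min\{1,\|x-\Phi(0)\|\}$, and there are only finitely many charts. Thus, if $\Phi(0)\ne\tilde\Phi(0)$, one of $d_1,\tilde d_1$ is $\gtrsim1$. By (4.8), all scales of that chart are then $\gtrsim1$, and (4.5) follows from (4.3). We may therefore assume $\Phi(0)=\tilde\Phi(0)$, so that $\tilde d_1\approx d_1$.

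By the choice of the second family, the transition map $\eta:=\tilde{\boldsymbol\rho}\circ\Phi$ is holomorphic on $\Pi$, with
$$\det D\eta=\pm1,\qquad|\partial_l\eta_j|\lesssim\min\{1,\tilde d_j/d_l\}.$$
Expanding the determinant gives a permutation $\pi$ with $\tilde d_j\gtrsim d_{\pi(j)}$ for all $j$. Both sequences are ordered, so $\tilde d_j\gtrsim d_j$.

The matrix $T:=S^{-1}D\eta\,S$ is bounded on $\Pi$. This is clear for the entries $T_{jl}$ with $l\ge j$. For $l<j$, (4.8) for the two charts gives
$$|T_{jl}|\lesssim\frac{\tilde d_j}{d_l^{(1+\mu)/2}d_j^{(1-\mu)/2}}\le\frac{\tilde d_j}{d_1^{(1-\mu)\theta^{j-1}}}\lesssim1.$$
Since $\det T=\pm1$, the inverse $T^{-1}$ is bounded as well. Furthermore,
$$\hat b=T^\top NT,\qquad\text{where } N:=S(\tilde b\circ\Phi)S.$$

Define
$$K:=\frac{d_n}{d_1^{\theta^{n-1}}}=\prod_{i<n}\Big(\frac{d_{i+1}}{d_i^\theta}\Big)^{\theta^{n-1-i}}.$$
All factors are at least $1$, so the off-diagonal entries of $\hat b$ are $O(K)$ by (4.4). The entries of $\tilde b$ belong to the second family, so $|N_{ij}(z)|\approx|N_{ij}(y)|$ on $\Pi$. Using (4.3) for the first chart and $\tilde d_i\gtrsim d_i$, we see that the off-diagonal entries of $N$ are also $O(K)$.

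Consequently, the singular values of each of $\hat b$ and $N$ differ by $O(K)$ from the moduli of its diagonal entries, suitably ordered. The singular values of $\hat b$ and $N$ are comparable because $T$ and $T^{-1}$ are bounded. Hence $K+|\hat b_{ii}(z)|$ is everywhere comparable to one of the numbers $K+|N_{jj}(y)|$, and (C) yields
$$|\hat b_{ii}(z)|\lesssim K+|\hat b_{ii}(y)|,\qquad\forall z\in\Pi.\tag{4.9}$$

*Step 4: conclusion in the critical case.* Suppose that $A:=\lambda_{\max}(\hat b(y))\ge1$, and let $\zeta$ be a corresponding unit eigenvector. The eigenvalue equation gives $|\hat b_{ii}(y)\zeta_i|\lesssim A+K$. By (4.9), it follows that $\|\hat b\zeta\|\lesssim A+K$ throughout $\Pi$.

Apply Step 1 with $d=d_n$ and $D=d_1$. Since $q'=D\Phi^{-\top}S^{-1}\hat b\zeta$, we have $\|q'\|\lesssim d^{-(1-\mu)/2}(A+K)$. Thus (4.6) gives $|F|\lesssim A+K\le2AK$. In addition, $d^{1+\mu}/K=K^\mu D^{(1+\mu)\theta^{n-1}}$. Both conditions in (4.7) hold, so $A\lesssim1$. ∎

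### 4.2 The splitting theorem and its consequences

We now combine the Hessian estimate with the kernels of Section 3.

**Theorem 8 (Smooth-plus-concave splitting).** Let $\nu\in(0,1)$ and let $f:\mathbb R^n\to\mathbb R$ be semialgebraic.

**(a)** If $f$ is locally Lipschitz and (2.1) holds on $\mathbf B(0;R+1)$, then there is a convex function $h\in\mathcal C^{1,\mu_n}_{\rm loc}(\mathbb R^n)$ such that $f-h$ is concave on $\mathbf B(0;R)$.

**(b)** If $f\in\mathcal M^{p}_{L_p}(\mathbb R^n)$ with $p=1+\nu$, then there is a convex function $h\in\mathcal C^{1,\mu_n}_{\rm loc}(\mathbb R^n)$ such that $f-h$ is concave on $\mathbb R^n$.

*Proof.* (a) Apply Theorem 6 to each graph function in (4.2). Let $h$ be a large multiple of the sum of the resulting kernels and $\|\cdot\|^2$. Then, on $\mathbf B(0;R)$, the distribution $\partial_v^2h$ majorizes the function $\langle\nabla^2f\,v,v\rangle$, which is integrable by Fact 3(b).

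Fix $v\ne0$. Almost every line in the direction $v$ meets $\{\Delta_f=0\}$ in finitely many points. On such a line $f$ is piecewise $\mathcal C^2$, and by (2.1) its derivative can only jump downward within the ball. By Fubini's theorem, $\partial_v^2f\le\langle\nabla^2f\,v,v\rangle$ on $\mathbf B(0;R)$ in the sense of distributions. Hence $\partial_v^2(f-h)\le0$ for every $v$, and $f-h$ is concave on this ball.

(b) Let $(\chi_j)$ be a locally finite smooth partition of unity with compact supports. By Assertion (a), there are convex functions $h_j\in\mathcal C^{1,\mu_n}_{\rm loc}$ such that $h_j-f$ is convex on a ball containing the support of $\chi_j$. Put $h_0:=\sum_j\chi_jh_j$, so that $h_0-f=\sum_j\chi_j(h_j-f)$.

Convex functions are locally Lipschitz. The product rule therefore shows that the distributional Hessians of $h_0$ and $h_0-f$ are locally bounded from below. Choose a smooth, convex, increasing function $\omega$ whose derivative is sufficiently large and grows sufficiently fast. Then $h:=h_0+\omega(\|\cdot\|^2)$ has the required properties. ∎

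In [10], relatively smooth problems are reformulated so that they satisfy the high-order descent lemma. For semialgebraic functions, there is also an implication in the other direction.

**Corollary 9 (Bregman descent lemma).** Let $f\in\mathcal M^p_{L_p}(\mathbb R^n)$ be differentiable and semialgebraic, with $p=1+\nu\in(1,2)$. There is a convex kernel $h\in\mathcal C^{1,\mu_n}_{\rm loc}(\mathbb R^n)$ such that, for all $x,y\in\mathbb R^n$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\big(h(y)-h(x)-\langle\nabla h(x),y-x\rangle\big).$$

*Proof.* This is the gradient inequality for the concave function $f-h$ of Theorem 8(b). ∎

By Spingarn's theorem [19], a locally Lipschitz function $\varphi$ is lower-$\mathcal C^1$ if and only if, at every point $\bar x$, its Clarke subgradients satisfy
$$\liminf_{x,y\to\bar x,\ x\ne y}\frac{\langle\zeta_y-\zeta_x,y-x\rangle}{\|y-x\|}\ge0.$$

**Corollary 10 (Semialgebraic lower-$\mathcal C^1$ functions).** A semialgebraic function $\varphi:\mathbb R^n\to\mathbb R$ is lower-$\mathcal C^1$ if and only if, on every ball, it is the sum of a convex function and a function with a Hölder continuous gradient. The second summand can be chosen concave, so $\varphi$ is then a difference of convex functions on every ball.

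*Proof.* Sufficiency follows from Spingarn's theorem. For necessity, put $f:=-\varphi$ and fix $R$. Let $\omega(r)$ be the supremum of
$$\frac{\max\{0,\langle\nabla f(y)-\nabla f(x),y-x\rangle\}}{\|y-x\|}$$
over the points $x,y\in\mathbf B(0;R+1)$ near which $f$ is $\mathcal C^1$ and which satisfy $0<\|y-x\|\le r$. This function is bounded and semialgebraic. By Spingarn's theorem and compactness, it tends to $0$ as $r\downarrow0$. Hence $\omega(r)\lesssim r^\nu$ for some $\nu\in(0,1)$, and Theorem 8(a) applies. ∎

## 5 Optimality of the exponent

We now realize the chain of $n$ scales by an explicit function. Its Hessian can be positive only in directions that involve all $n$ variables. Lines in these directions leave the region of positive curvature quickly, so the majorant holds. A kernel $h$, however, must offset this curvature on the whole region.

**Theorem 11 (Optimality).** Let $n\ge1$, $\nu\in(0,1)$, $p=1+\nu$, and $\mu\in(\mu_n,1]$. There is a compactly supported semialgebraic function $f\in\mathcal C^1(\mathbb R^n)$ that belongs to $\mathcal M^p_{L_p}(\mathbb R^n)$ for some $L_p>0$ and is not the sum of a concave function and a $\mathcal C^{1,\mu}$ function on any neighborhood of the origin.

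*Proof.* Choose a rational $\alpha\in(\mu_n,\mu)$. If $n=1$, let $f$ be $|x|^{1+\alpha}$ times a semialgebraic $\mathcal C^2$ cutoff equal to $1$ near $0$. Then $f'$ is $\nu$-Hölder continuous. If $f-h$ is concave near $0$, then $h'(t)-h'(0)\ge(1+\alpha)t^\alpha$ for small $t>0$, so $h\notin\mathcal C^{1,\mu}$. From now on, let $n\ge2$.

*Step 1: construction.* By (1.3), there is a rational $a\in\big(1+\alpha,\frac{1+\alpha}{1-\alpha}\big)$ with
$$(1-\nu)(1+\alpha)a^{n-1}\ge(1+\nu)(1-\alpha).\tag{5.1}$$
Put $\beta:=\frac12\big(1+\alpha-a(1-\alpha)\big)>0$, and choose $\lambda,\eta>0$ such that
$$2\lambda(1+\eta)\cos\frac\pi n<1<2\lambda\cos\frac\pi{n+1}.\tag{5.2}$$
Recall that the largest eigenvalue of the adjacency matrix of a path with $k$ vertices is $2\cos\frac{\pi}{k+1}$.

Let $\chi$ be a piecewise polynomial $\mathcal C^2$ function with $0\le\chi'\le1$, such that $\chi'=1$ on $[-\frac12,1]$, $\chi'=0$ outside $(-1,1+\eta)$, and $\chi''\le0$ on $[1,\infty)$. Define $E(r,s):=r^{a+\beta}\chi(s/r^a)$ for $r>0$ and $E(r,s):=0$ for $r\le0$. Since $\nabla E=O(r^\beta)$ as $r\downarrow0$, the function $E$ is $\mathcal C^1$.

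For $r>0$ and $t:=s/r^a$, the second derivative of $E$ in the direction $(v,w)$ is
$$r^{\beta-a}\chi''(t)\big(w-atr^{a-1}v\big)^2+2\beta r^{\beta-1}\chi'(t)\,vw+O(r^{a+\beta-2})\,v^2.\tag{5.3}$$
The first term can be positive only for $t\in[-1,-\frac12]$. There it is at most $C|s|^{\beta/a-1}w^2+O(r^{a+\beta-2})v^2$. Write $s_-:=\max\{-s,0\}$, and choose $K$ so that the second derivative of $Ks_-^{1+\beta/a}$ is at least $C|s|^{\beta/a-1}$ for $s<0$. Set
$$f_0(x):=-\sum_{i=1}^n\frac{|x_i|^{1+\alpha}}{\alpha(1+\alpha)}+\frac\lambda\beta\sum_{i=1}^{n-1}\Big(E(x_i,x_{i+1})-K(x_{i+1})_-^{1+\beta/a}\Big).$$
This function is semialgebraic and $\mathcal C^1$, and it is $\mathcal C^2$ off the coordinate hyperplanes.

At a point $x$ off these hyperplanes and for a direction $v$, put $z_i:=|x_i|^{(\alpha-1)/2}v_i$. For $i<n$ with $x_i>0$, put
$$t_i:=x_{i+1}/x_i^a,\qquad c_i:=\lambda\chi'(t_i)|t_i|^{(1-\alpha)/2},$$
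and put $c_i:=0$ if $x_i<0$. Then $0\le c_i\le\lambda(1+\eta)$. By (5.3), the definition of $\beta$, and $a+\beta>1+\alpha$,
$$\langle\nabla^2f_0(x)v,v\rangle\le-(1+o(1))\|z\|^2+2\sum_{i<n}c_iz_iz_{i+1}\qquad\text{as }x\to0.\tag{5.4}$$
Equality holds in (5.4) when all $x_i>0$ and all $t_i<1$.

*Step 2: the majorant.* If $z\neq0$ and one of the $c_i$ or one of the $z_i$ vanishes, then the form $-\|z\|^2+2\sum_ic_iz_iz_{i+1}$ splits over paths with at most $n-1$ vertices. It is then negative by (5.2). By compactness, if $x$ is small and the left-hand side of (5.4) is positive, then $c_i\gtrsim1$ and $|z_i|\approx\|z\|$ for all $i$.

In that case $|t_i|\approx1$, so $|x_n|\approx x_1^{a^{n-1}}$. For $\|v\|=1$, we obtain from (5.1) that
$$\langle\nabla^2f_0(x)v,v\rangle\lesssim|z_1|^{1+\nu}|z_n|^{1-\nu}\le\frac{|x_n|^{(1+\alpha)(1-\nu)/2}}{x_1^{(1-\alpha)(1+\nu)/2}}\Big|\frac{v_n}{x_n}\Big|^{1-\nu}\lesssim\Big|\frac{v_n}{x_n}\Big|^{1-\nu}.\tag{5.5}$$

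Let $f$ be the product of $f_0$ and a nonnegative semialgebraic $\mathcal C^2$ cutoff that equals $1$ near $0$ and has sufficiently small support. Let $\phi$ be the restriction of $f$ to a unit-speed line not contained in a coordinate hyperplane. By (5.5), apart from finitely many points,
$$\phi''(s)\lesssim|s-s_0|^{\nu-1}+\mathbf 1_I(s).$$
Here $I$ is an interval of bounded length, $s_0$ is the parameter at which $x_n=0$, and the first term is absent if $v_n=0$. Since $\phi'$ is continuous, $\phi'(t)-\phi'(s)\lesssim(t-s)^\nu$ for $s<t$. One more integration gives (1.1) on these lines, and continuity extends it to all lines.

*Step 3: no splitting.* By (5.2), there is $t_*\in(0,1)$ with $2\lambda t_*^{(1-\alpha)/2}\cos\frac\pi{n+1}>1$. Let $z^*$ be a unit eigenvector for the largest eigenvalue of the path with $n$ vertices. For small $d_1>0$, put
$$d_{i+1}:=t_*d_i^a,\qquad v_i:=d_i^{(1-\alpha)/2}z_i^*,\qquad Q:=\prod_i\big((1-\varepsilon)d_i,(1+\varepsilon)d_i\big).$$
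For a small fixed $\varepsilon$, the equality case of (5.4) gives $\partial_v^2f\gtrsim1$ on $Q$, uniformly as $d_1\downarrow0$.

Suppose that $f-h$ is concave near $0$ and $h\in\mathcal C^{1,\mu}$. Then $\partial_v^2h\gtrsim1$ on $Q$ in the sense of distributions. Let $\omega\ge0$ be a fixed smooth bump function, rescaled to have support in $Q$ and integral one. Let $x^{(i)}$ denote the point $x$ with its $i$th coordinate replaced by $d_i$. Then
$$|\langle\partial_i\partial_jh,\omega\rangle|=\Big|\int\big(\partial_jh(x)-\partial_jh(x^{(i)})\big)\,\partial_i\omega(x)\,dx\Big|\lesssim d_i^{\mu-1}.$$
By symmetry in $i$ and $j$, this quantity is $\lesssim(d_id_j)^{(\mu-1)/2}$. Therefore,
$$1\lesssim\langle\partial_v^2h,\omega\rangle\lesssim\sum_{i,j}(d_id_j)^{(\mu-\alpha)/2}\lesssim d_1^{\mu-\alpha}.$$
Letting $d_1\downarrow0$ gives a contradiction. ∎

**Remark 12 (What the majorant gains).** Let $g=0$, and let $f$ be differentiable and bounded below. Minimizing the model (1.1) decreases $f$ by at least a constant multiple of $\|\nabla f(x)\|^{p/(p-1)}$. An $\epsilon$-stationary point is thus reached in $O(\epsilon^{-1-1/\nu})$ steps. For the functions of Theorem 11, the same argument applied to a splitting (1.2) and the Hölderian descent lemma cannot certify an exponent below $1+1/\mu$. Since $1/\mu_n\sim n/\operatorname{artanh}\nu$, this exponent can grow linearly with the dimension. Working with the majorant itself, as proposed in [10], avoids the loss.

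## 6 Conclusion

We determined how far semialgebraic functions with a high-order majorant are from sums of concave and Hölder smooth functions. For a majorant of power $1+\nu$ on $\mathbb R^n$, a splitting always exists, and the best Hölder exponent that can be guaranteed is exactly $\tanh(\operatorname{artanh}(\nu)/n)$. Two questions remain open. Our kernel is defined by a convolution, and we do not know whether it can be chosen semialgebraic. Also, Lemma 5 uses algebraic equations, so an extension to other o-minimal structures would require a substitute for it.

## Appendix A: Auxiliary results

**Lemma A.1 (Derivatives of polynomials).** Let $\mathcal P$ be a finite set of polynomials closed under partial differentiation. Let $\Sigma\ne\emptyset$ be the union of the real zero sets of its nonzero members. Then, for $\Delta\in\mathcal P$, $k\ge1$ and $x\notin\Sigma$,
$$\|D^k\Delta(x)\|\lesssim|\Delta(x)|\operatorname{dist}(x,\Sigma)^{-k}.$$

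*Proof.* By iteration, it suffices to treat $k=1$. We use induction on the degree, constants being trivial. Let $r:=\operatorname{dist}(x,\Sigma)$ and suppose $\partial_i\Delta\not\equiv0$. By the induction hypothesis, $\|\nabla\log|\partial_i\Delta|\|\lesssim1/r$ on $\mathbf B(x;r/2)$. On this ball, $\partial_i\Delta$ therefore has constant sign and modulus $\gtrsim|\partial_i\Delta(x)|$. Since $\Delta$ has no zero in the ball, moving along the $i$th axis in the direction in which $|\Delta|$ decreases gives $|\Delta(x)|\gtrsim r|\partial_i\Delta(x)|$. ∎

**Lemma A.2 (The convolution kernel).** Let $\mu\in(0,1)$ and $\kappa(x):=\|x\|^{\mu-n}(1+\|x\|)^{-2}$.

**(a)** If $\ell$ is Lipschitz, then $\kappa*\ell$ has a $\mu$-Hölder continuous gradient.

**(b)** For $r>0$, we have $\int_{\mathbf B(0;r)}\kappa\lesssim r^\mu$ and $(\kappa\mathbf 1_{\mathbf B(0;r)})*\kappa\lesssim r^\mu\kappa$.

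*Proof.* The first estimate in (b) follows by integration in polar coordinates.

For (a), note that $(1+\|x\|)\kappa$ is integrable and $\nabla(\kappa*\ell)=\kappa*\nabla\ell$. Splitting the integral at $\|x\|=2\|u\|$ and using $\|\nabla\kappa(x)\|\lesssim\|x\|^{\mu-n-1}$ gives $\|\kappa(\cdot+u)-\kappa\|_{L^1}\lesssim\|u\|^\mu$. Since $\nabla\ell$ is bounded, this proves (a).

It remains to estimate $\int_{\mathbf B(0;r)}\kappa(u)\kappa(x-u)\,du$. Where $\|x-u\|\ge\|x\|/2$, we have $\kappa(x-u)\lesssim\kappa(x)$. Elsewhere, $\|x-u\|<\|x\|/2<\|u\|<r$, so $\kappa(u)\lesssim\kappa(x)$. In each region, the other factor has integral $\lesssim r^\mu$. ∎
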